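# Sharp error conditions for an iterative method for generalized equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Yazdi's viscosity scheme converges strongly to a common solution of a generalized equilibrium problem and a constrained convex minimization problem, provided that one exists and all evaluations are exact. We allow errors in both operators and in the update. We assume Yazdi's conditions on the viscosity weights, step sizes of bounded variation, and an objective that is convex with $L$-Lipschitz gradient on the whole Hilbert space. On a block of $N$ steps whose weights add up to about one, it suffices that sums of at most $\sqrt N$ successive errors be $o(N^{-1/2})$. This holds when the gradient step sizes have a limit in $(0,2/L)$, and also at the limit $2/L$ if even and odd indices are summed separately. For the weights $1/n$, cancelling errors may thus have size $o(n^{-1/2})$ instead of the usual $o(n^{-1})$. For classes of errors defined by quasi-concave bounds on these sums, the condition is also necessary for convergence on all problems. We obtain a similar criterion for sub-Gaussian martingale errors in separable spaces.

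**1. Introduction.** Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $\phi:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for $z\in C$ with

$$\phi(z,y)+\langle Az,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

We write $EP$ for its solution set. Given a convex function $g$ with $L$-Lipschitz gradient, we write $U$ for the solution set of

$$\text{minimize }\{g(x):x\in C\}.\tag{1.2}$$

In 2011, Xu [20] studied (1.2) through averaged mappings. His approach uses the nonexpansiveness, for $0<\lambda_n<2/L$, of

$$T_n=I+\theta_n\big(P_C(I-\lambda_n\nabla g)-I\big),\qquad \theta_n=\frac4{2+\lambda_nL}.\tag{1.3}$$

In 2012, Tian and Liu [15] combined $T_n$ with the resolvent of $\phi$ and a contraction $f$ to find a point of $U\cap EP$ when $A=0$.

In 2020, Yazdi [21] treated an inverse strongly monotone $A$ by the scheme

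$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle+\langle Ax_n,y-u_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n.\end{cases}\tag{1.4}$$

By [21, Theorem 3.3], $\{x_n\}$ converges strongly to $q=P_{U\cap EP}f(q)$ if $U\cap EP\neq\emptyset$, $\lambda_n\to2/L$, and the conditions $(B_1)$–$(B_4)$ of Section 3 hold. In 2026, Sulaver [14] determined how fast $r_n$ may vanish in a related scheme. These results concern exact evaluations.

For methods of this kind, the usual conditions on an error $e_n$ are $\sum\|e_n\|<\infty$, as in Xu [19], and $\|e_n\|=o(\alpha_n)$, as in Boikanyo and Moroşanu [3]. See [17] for relative errors and [5] for a recent quantitative study of an inexact Halpern iteration. For random errors, almost sure convergence is commonly derived from summable variances, as in [7]. Rates for stochastic Halpern iterations are studied in [10, 12].

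Conditions on $\|e_n\|$ ignore cancellation. Cancellation is central in stochastic approximation, through the condition of Kushner and Clark [8], whose necessity is studied in [18]. There the whole drift is of order $\alpha_n$, and the errors may take about $1/\alpha_n$ steps to cancel. In (1.4) the operators act with step sizes that do not vanish, and we shall see that this is too long. For stochastic gradient descent with error feedback, Stich, Cordonnier and Jaggi [13] used the fact that telescoping errors enter the estimates only through their squares.

In this paper, we show that the time available for cancellation in (1.4) is of order $\alpha_n^{-1/2}$, in the blockwise sense of Definition 2.4. We assume that $g$ is convex with $L$-Lipschitz gradient on all of $H$. Theorem 3.3 proves strong convergence under this error condition, which includes the two usual ones. Theorem 3.4 shows that no weaker quasi-concave bound on the sums of errors suffices. This necessity concerns classes of errors and problems; we do not classify individual error sequences. Theorem 3.6 gives the corresponding criterion for sub-Gaussian martingale errors.

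The main difficulty is Yazdi's regime $\lambda_n\to2/L$, where the mappings $T_n$ need not be uniformly averaged. Nonexpansiveness alone cannot give the result (Remark 3.8). We use instead a three-point inequality for gradients.

**2. Preliminaries.** A mapping $A:C\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on $C$. We impose the following conditions on $\phi$, for all $x,y,z\in C$:

$(A_1)$ $\phi(x,x)=0$;

$(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

$(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([2, 4]). *Assume $(A_1)$–$(A_4)$. For $r>0$ and $x\in H$ there is exactly one $z=Q_rx\in C$ with $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive, that is, $\|Q_rx-Q_ry\|^2\le\langle Q_rx-Q_ry,x-y\rangle$.*

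The case $\phi=0$ gives $Q_r=P_C$. If $A$ is $\nu$-ism, $0<r\le2\nu$ and $0<\lambda\le2/L$, then $EP$ and $U$ are the fixed point sets of the nonexpansive mappings $Q_r(I-rA)$ and $P_C(I-\lambda\nabla g)$; see [21]. In particular, both sets are closed and convex.

**Lemma 2.2** ([6]). *If $S:C\to C$ is nonexpansive, $x_n\in C$ converges weakly to $z$, and $x_n-Sx_n\to0$, then $Sz=z$.*

**Lemma 2.3.** *Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L>0$. Put*

$$\gamma(u,u')=\tfrac1L(\nabla g(u)-\nabla g(u')),\qquad \mu(u,u')=\langle\gamma(u,u'),u-u'-\gamma(u,u')\rangle .$$

*Then $\mu\ge0$. For all $q,u,u'\in H$, the vectors $\gamma=\gamma(u,q)$ and $\gamma'=\gamma(u',q)$ satisfy*

$$\|\gamma+\gamma'\|^2\le\|u'-u+2\gamma\|^2+2\mu(u,u')+4\mu(u,q).\tag{2.1}$$

**Proof.** After scaling $g$ and subtracting a linear function, we may assume that $L=1$ and $\nabla g(q)=0$. We use the standard inequality

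$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|\nabla g(x)-\nabla g(y)\|^2$$

from [9, Theorem 2.1.5], whose proof is valid in Hilbert spaces. Adding it for the pairs $(u,u')$ and $(u',u)$ gives $\mu\ge0$.

Put $w=u-u'-\gamma+\gamma'$, so that $\mu(u,u')=\langle\gamma-\gamma',w\rangle$. Adding the inequality for $(x,y)=(q,u'),(u',u),(u,q)$ gives $\langle\gamma',w\rangle\le\mu(u,q)$. Hence

$$\langle\gamma+\gamma',w\rangle\le\mu(u,u')+2\mu(u,q).$$

Now apply $\|s\|^2\le\|s-w\|^2+2\langle s,w\rangle$ to $s=\gamma+\gamma'$, noting that $s-w=u'-u+2\gamma$. $\square$

Let $\{\alpha_n\}\subset[0,1]$ and $\sum\alpha_n=\infty$. Put $n_1=1$, and let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge1$. The *blocks* $W_j=\{n_j,\dots,n_{j+1}-1\}$ have lengths $N_j=n_{j+1}-n_j$, and

$$1\le\sum_{n\in W_j}\alpha_n<2 .$$

An *interval* is a set of consecutive integers. For fixed $d\in\{1,2\}$, a *run* of length $l$ is a set $R=\{n,n+d,\dots,n+(l-1)d\}$.

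**Definition 2.4.** For a sequence $e=\{e_n\}$ in a Hilbert space, let

$$\Delta_j(e)=\max\Big\{\Big\|\sum_{n\in R}e_n\Big\|:\ R\subset W_j\text{ is a run of length at most }\sqrt{N_j}\Big\}.$$

We call $e$ *admissible* if $e=e'+e''$, where

$$\sqrt{N_j}\,\Delta_j(e')\to0\quad\text{and}\quad\sum_{n\in W_j}\|e''_n\|\to0 .\tag{2.2}$$

Taking $e'=0$ shows that $e$ is admissible if $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.

For vectors $p_n$ indexed by a finite interval $I$, define the norm

$$[p]_I=\max_{n\in I}\|p_n\|+\Big(\sum_{n,\,n+d\in I}\|p_{n+d}-p_n\|^2\Big)^{1/2}.$$

**Lemma 2.5.** *If $e$ is admissible, there are numbers $\varepsilon_j\to0$ such that $\sum_{n\in W_j}\|e_n\|^2\le\varepsilon_j^2$ and*

$$\Big|\sum_{n\in I}\langle e_n,p_n\rangle\Big|\le\varepsilon_j[p]_I$$

*for every interval $I\subset W_j$ and all vectors $p_n$, $n\in I$.*

**Proof.** Put $\varepsilon_j=4\sqrt{N_j}\,\Delta_j(e')+\sum_{n\in W_j}\|e_n''\|$. The first assertion follows from $\|e'_n\|\le\Delta_j(e')$.

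Split $I$ into at most $N_j/\lfloor\sqrt{N_j}\rfloor+2\le4\sqrt{N_j}$ runs of length at most $\sqrt{N_j}$. Summation by parts on each run, followed by the Cauchy–Schwarz inequality, gives

$$\Big|\sum_{n\in I}\langle e'_n,p_n\rangle\Big|\le\Delta_j(e')\Big(4\sqrt{N_j}\max_{n\in I}\|p_n\|+\sum_{n,\,n+d\in I}\|p_{n+d}-p_n\|\Big)\le4\sqrt{N_j}\,\Delta_j(e')[p]_I .$$

The contribution of $e''$ is at most $[p]_I\sum_{n\in W_j}\|e''_n\|$. $\square$

**Lemma 2.6.** *Let $0<\rho\le1$, $Z_n\ge0$ and $Z_{n+1}\le(1-\rho\alpha_n)Z_n+w_n$. Put $Z_j^*=\max\{Z_n:n_j\le n\le n_{j+1}\}$. Suppose that, for all large $j$ and all intervals $I\subset W_j$,*

$$\sum_{n\in I}w_n\le\eta_j(1+Z_j^*),$$

*where $0\le\eta_j\to0$. Then $Z_n\to0$. In particular, this holds if $w_n\le o(\alpha_n)+\tau_n$ with $\sum|\tau_n|<\infty$.*

**Proof.** Iterate the inequality from $n_j$ to $n\in W_j$. The coefficients $\prod_{l=i+1}^n(1-\rho\alpha_l)$ of the $w_i$ lie in $[0,1]$ and are nondecreasing in $i$. So summation by parts gives

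$$Z_{n+1}\le Z_{n_j}\prod_{i=n_j}^n(1-\rho\alpha_i)+\eta_j(1+Z_j^*).$$

Once $\eta_j\le\frac12$, this yields $1+Z_j^*\le2(1+Z_{n_j})$, and then

$$Z_{n_{j+1}}\le\exp(-\rho)Z_{n_j}+2\eta_j(1+Z_{n_j}).$$

Hence $Z_{n_j}\to0$, and $Z_j^*\le Z_{n_j}+2\eta_j(1+Z_{n_j})\to0$. $\square$

**3. Main result.** Fix $\nu,L>0$. A *problem* consists of $H$ and $C$, a bifunction $\phi$ satisfying $(A_1)$–$(A_4)$, a $\nu$-ism mapping $A:C\to H$, a convex function $g:H\to\mathbb R$ with $L$-Lipschitz gradient, and a contraction $f:C\to C$ with constant $k<1$, such that $U\cap EP\ne\emptyset$. We denote by $q$ the unique fixed point of $P_{U\cap EP}f$, so that

$$\langle f(q)-q,z-q\rangle\le0\quad\text{for all }z\in U\cap EP.\tag{3.1}$$

Throughout this section, the parameters satisfy:

$(B_1)$ $\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

$(B_2)$ $0<\inf r_n\le\sup r_n<2\nu$ and $\sum|r_{n+1}-r_n|<\infty$;

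$(B_3)$ $0<\inf\lambda_n\le\sup\lambda_n\le2/L$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$;

$(B_4)$ $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\tau_n$, where $\tau_n\ge0$ and $\sum\tau_n<\infty$.

Each of the alternatives $(H_1)$–$(H_3)$ of [21] implies $(B_4)$. Runs and admissibility refer to

$$d=1\ \text{ if }\lim\lambda_n<2/L,\qquad d=2\ \text{ if }\lim\lambda_n=2/L .$$

Given $x_1\in C$ and errors $e_n=(a_n,b_n,c_n)\in H^3$, we consider the scheme

$$\begin{cases}u_n=Q_{r_n}\big(x_n-r_n(Ax_n+a_n)\big),\\ v_n=P_C\big(u_n-\lambda_n(\nabla g(u_n)+b_n)\big),\\ t_n=u_n+\theta_n(v_n-u_n),\\ x_{n+1}=P_C\big(\alpha_nf(x_n)+(1-\alpha_n)t_n+c_n\big),\end{cases}\tag{3.2}$$

with $\theta_n\in[1,2)$ as in (1.3). The last projection keeps $x_{n+1}$ in the domain of $A$ and $f$. For $e_n\equiv0$, (3.2) coincides with (1.4) whenever the iterates of (1.4) stay in $C$, as they must for (1.4) to be defined.

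A *step* from $x\in C$ is one pass through (3.2), with an error $e=(a,b,c)$ and parameters

$$(\alpha,r,\lambda)\in[0,1]\times[\inf r_n,\sup r_n]\times[\inf\lambda_n,2/L].$$

Its *output* is $p=(u,v,x^+)\in H^3$. We put $\mathbf q=(q,q,q)$, $\rho=1-k^2$, and

$$J(y_1,y_2,y_3)=\big(-2(1-\alpha)ry_1,\ -2(1-\alpha)\theta\lambda y_2,\ 2y_3\big).$$

We write $J_n$ for this operator at the $n$th step. The letter $K$ denotes constants that depend only on the problem and the parameter sequences, and may change from line to line.

The first of the next two lemmas compares two steps. The second bounds the oscillation of the iterates on a block.

**Lemma 3.1.** *Consider two steps with the same parameters, from $x$ and $\bar x$, with errors $e$ and $\bar e$. Write $\hat x=x-\bar x$, $\hat u=u-\bar u$, and so on.*

(I) *We have $\|\hat p\|\le K(\|\hat x\|+\|\hat e\|)$.*

(II) *With $\kappa=\min\{1-\frac1{2\nu}\sup r_n,\ \frac L2\inf\lambda_n\}>0$, we have*

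$$\|\hat x^+\|^2+(1-\alpha)\kappa D\le(1-\rho\alpha)\|\hat x\|^2+\langle\hat e,J\hat p\rangle,\tag{3.3}$$

*where*

$$D=\|\hat x-\hat u\|^2+\mu(u,\bar u)+\|\hat v-\hat u+2\gamma(u,\bar u)\|^2+(\theta-1)\|\hat v-\hat u\|^2 .$$

(III) *A step from $x$ with parameters $(\alpha',r',\lambda')$ and error $e$ has the same output $p$ as a step from $x$ with parameters $(\alpha,r,\lambda)$ and an error $\tilde e$ such that*

$$\|\tilde e-e\|\le K\big(|\alpha-\alpha'|+|r-r'|+|\lambda-\lambda'|\big)\big(1+\|x-q\|+\|p-\mathbf q\|\big).$$

**Proof.** Part (I) holds because all mappings in (3.2) are Lipschitz, uniformly in the parameters.

(II) Firm nonexpansiveness of $Q_r$ gives

$$\langle\hat u-\hat x,\hat u\rangle\le-r\langle Ax-A\bar x,\hat u\rangle-r\langle\hat a,\hat u\rangle .$$

Since $A$ is $\nu$-ism,

$$\langle Ax-A\bar x,\hat u\rangle\ge\nu\|Ax-A\bar x\|^2+\langle Ax-A\bar x,\hat u-\hat x\rangle\ge-\frac1{4\nu}\|\hat u-\hat x\|^2 .$$

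Therefore

$$\|\hat u\|^2+\Big(1-\frac r{2\nu}\Big)\|\hat x-\hat u\|^2\le\|\hat x\|^2-2r\langle\hat a,\hat u\rangle.\tag{3.4}$$

Let $\gamma=\gamma(u,\bar u)$. Firm nonexpansiveness of $P_C$ gives $\langle\hat v-\hat u,\hat v\rangle\le-\lambda L\langle\gamma,\hat v\rangle-\lambda\langle\hat b,\hat v\rangle$. Using $2-\theta=\theta\lambda L/2$, we obtain

$$\begin{aligned}\|\hat t\|^2&=\|\hat u\|^2+2\theta\langle\hat v-\hat u,\hat v\rangle-\theta(2-\theta)\|\hat v-\hat u\|^2\\&\le\|\hat u\|^2-2\theta\lambda\langle\hat b,\hat v\rangle-\frac{\theta\lambda L}2\big(4\langle\gamma,\hat v\rangle+\theta\|\hat v-\hat u\|^2\big).\end{aligned}\tag{3.5}$$

The last bracket equals $4\mu(u,\bar u)+\|\hat v-\hat u+2\gamma\|^2+(\theta-1)\|\hat v-\hat u\|^2$.

Finally, put $y=\alpha(f(x)-f(\bar x))+(1-\alpha)\hat t$. Then $\|\hat x^+\|^2\le\langle y+\hat c,\hat x^+\rangle$, so

$$\|\hat x^+\|^2\le\|y\|^2+2\langle\hat c,\hat x^+\rangle\le\alpha k^2\|\hat x\|^2+(1-\alpha)\|\hat t\|^2+2\langle\hat c,\hat x^+\rangle .$$

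Inserting (3.5) and (3.4) proves (3.3).

(III) Let $\theta'$ and $t'$ belong to the given step. By the variational inequalities that define $u$ and $v$, we may take

$$\tilde a=a+\Big(\frac1{r'}-\frac1r\Big)(u-x),\qquad\tilde b=b+\Big(\frac1{\lambda'}-\frac1\lambda\Big)(v-u),$$

$$\tilde c=c+(\alpha'-\alpha)(f(x)-t')+(1-\alpha)(\theta'-\theta)(v-u).$$

These vectors satisfy the stated bound. $\square$

Let $p_n=(u_n,v_n,x_{n+1})$. The step from $q$ with error $(0,0,\alpha_n(q-f(q)))$ has output $\mathbf q$. Comparing it with the $n$th step of (3.2) gives

$$\begin{aligned}\|x_{n+1}-q\|^2+(1-\alpha_n)\kappa D_n\le{}&(1-\rho\alpha_n)\|x_n-q\|^2+\langle e_n,J_n(p_n-\mathbf q)\rangle\\&+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle,\end{aligned}\tag{3.6}$$

where $\gamma_n=\gamma(u_n,q)$ and

$$D_n=\|x_n-u_n\|^2+\mu(u_n,q)+\|v_n-u_n+2\gamma_n\|^2+(\theta_n-1)\|v_n-u_n\|^2 .$$

Since $v_n\in C$ and $t_n-v_n=(\theta_n-1)(v_n-u_n)$, we also have

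$$\|x_{n+1}-v_n\|\le\sqrt{D_n}+\alpha_n\|f(x_n)-t_n\|+\|c_n\|.\tag{3.7}$$

Put $\delta_n=|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|+|\lambda_{n+1}-\lambda_n|$. By $(B_1)$–$(B_3)$ and the definition of the blocks, $\sum_{n\in W_j}\delta_n\le K$. Also $\|J_n\|\le K$ and $\|J_{n+1}-J_n\|\le K\delta_n$. Hence, for any vectors $y_n\in H^3$,

$$[(J_ny_n)]_I\le K[y]_I\quad\text{for all intervals }I\subset W_j.\tag{3.8}$$

**Lemma 3.2.** *If $\{e_n\}$ is admissible, then for all large $j$*

$$[p-\mathbf q]_{W_j}\le K(1+\|x_{n_j}-q\|).$$

**Proof.** Take $j$ so large that $\alpha_n\le\frac12$ on $W=W_j$ and $\varepsilon_j\le1$ in Lemma 2.5. Set

$$\Lambda=[p-\mathbf q]_W,\qquad M=1+\max_{n_j\le n\le n_{j+1}}\|x_n-q\|,\qquad\Gamma=M^2+\sum_{n\in W}D_n .$$

By Lemma 3.1(I), the vectors $p_n-\mathbf q$, $t_n-q$ and $f(x_n)-q$ have norm at most $KM$ for $n\in W$.

Sum (3.6) over the initial intervals of $W$. By Lemma 2.5 and (3.8), the error terms contribute at most $K\Lambda$. The last terms contribute at most $KM$. Thus $\Gamma\le K(1+\|x_{n_j}-q\|^2+\Lambda+M)$. Since $M\le\sqrt\Gamma$, it follows that

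$$\Gamma\le K(1+\|x_{n_j}-q\|^2+\Lambda).\tag{3.9}$$

It remains to prove

$$\Lambda^2\le K(\Gamma+\Lambda),\tag{3.10}$$

because (3.9) and (3.10) together give the assertion.

By (3.7), the definition of $D_n$, and $\sum_{n\in W}\|c_n\|^2\le1$,

$$\sum_{n,\,n+1\in W}\big(\|x_{n+1}-u_{n+1}\|^2+\|v_n-u_{n+1}\|^2\big)\le K\Gamma.\tag{3.11}$$

We may therefore replace $v_n$ and $x_{n+1}$ by $u_{n+1}$ when estimating $\Lambda$. The one difference involving the last index of $W$ has norm at most $KM$. Consequently,

$$\Lambda^2\le K\Gamma+K\sum_{n,\,n+d\in W}\|u_{n+d}-u_n\|^2.\tag{3.12}$$

If $d=1$, then $\theta_n-1$ is bounded away from zero for large $n$, so $\|v_n-u_n\|^2\le KD_n$. Now (3.11) and (3.12) give (3.10).

Let $d=2$. Put $I=\{n:n,n+1\in W\}$ and $\zeta_n=u_{n+1}-u_n+2\gamma_n$. By (3.11) and the definition of $D_n$, we have $\sum_{n\in I}\|\zeta_n\|^2\le K\Gamma$. Moreover,

$$u_{n+2}-u_n=\zeta_n+\zeta_{n+1}-2(\gamma_n+\gamma_{n+1}),$$

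and (2.1) gives

$$\|\gamma_n+\gamma_{n+1}\|^2\le\|\zeta_n\|^2+2\mu(u_n,u_{n+1})+4D_n .$$

Hence (3.12) yields

$$\Lambda^2\le K\Gamma+K\sum_{n\in I}\mu(u_n,u_{n+1}).\tag{3.13}$$

To bound the last sum, we compare the sequence with its own shift. Let $n\in I$. By Lemma 3.1(III), step $n+1$ can be written with the parameters of step $n$ and an error within $KM\delta_n$ of $e_{n+1}$. With $y_n=J_n(p_n-p_{n+1})$, inequality (3.3) then gives

$$\|x_{n+1}-x_{n+2}\|^2+\frac\kappa2\mu(u_n,u_{n+1})\le\|x_n-x_{n+1}\|^2+\langle e_n-e_{n+1},y_n\rangle+KM^2\delta_n .$$

By (3.8), $[y]_I\le K\Lambda$. Lemma 2.5, applied on the intervals $I$ and $I+1$, shows that both $\sum_{n\in I}\langle e_n,y_n\rangle$ and $\sum_{n\in I}\langle e_{n+1},y_n\rangle$ have absolute value at most $K\Lambda$. Summing over $I$, we get

$$\sum_{n\in I}\mu(u_n,u_{n+1})\le K(M^2+\Lambda).$$

Together with (3.13), this proves (3.10). $\square$

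**Theorem 3.3.** *Assume $(B_1)$–$(B_4)$. For every problem, every $x_1\in C$ and every admissible error sequence $\{e_n\}$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (3.2) converge strongly to $q=P_{U\cap EP}f(q)$.*

**Proof.** Let $\{\bar x_n\}$ be generated by (3.2) with zero errors and $\bar x_1=q$. Bars denote the quantities belonging to this sequence. Steps 1 and 2 follow the pattern of [15, 21].

*Step 1. The sequence $\{\bar x_n\}$ is bounded, and $\bar x_{n+1}-\bar x_n\to0$.* Let $\Theta_n$ be the mapping $x\mapsto x^+$ of the $n$th step without error. By (3.3), $\Theta_n$ is Lipschitz with constant $1-\rho\alpha_n/2$. Also $\|\Theta_nq-q\|\le\alpha_n\|f(q)-q\|$. Induction gives $\|\bar x_n-q\|\le\frac2\rho\|f(q)-q\|$.

By parts (III) and (I) of Lemma 3.1, $\|\Theta_n\bar x_{n-1}-\Theta_{n-1}\bar x_{n-1}\|\le K\delta_{n-1}$. So

$$\|\bar x_{n+1}-\bar x_n\|\le(1-\rho\alpha_n/2)\|\bar x_n-\bar x_{n-1}\|+K\delta_{n-1}.$$

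Conditions $(B_2)$–$(B_4)$ and Lemma 2.6 complete this step.

*Step 2. We have $\bar x_n\to q$.* Step 1 and (3.6) imply $\bar D_n\to0$. Hence $\bar x_n-\bar u_n\to0$ and, by (3.7), $\bar x_n-\bar v_n\to0$.

Let $r=\lim r_n$, $\lambda=\lim\lambda_n$, $S_1=Q_r(I-rA)$ and $S_2=P_C(I-\lambda\nabla g)$. Parts (III) and (I) of Lemma 3.1 give $S_1\bar x_n-\bar u_n\to0$ and $S_2S_1\bar x_n-\bar v_n\to0$. Thus $\bar x_n-S_i\bar x_n\to0$ for $i=1,2$. By Lemma 2.2, all weak cluster points of $\{\bar x_n\}$ lie in $U\cap EP$. So (3.1) gives

$$\limsup_{n\to\infty}\langle f(q)-q,\bar x_n-q\rangle\le0 .$$

Now apply Lemma 2.6 to (3.6).

*Step 3. We have $x_n-\bar x_n\to0$.* Put $Z_n=\|x_n-\bar x_n\|^2$. By (3.3),

$$Z_{n+1}\le(1-\rho\alpha_n)Z_n+w_n,\qquad w_n=\langle e_n,J_n(p_n-\bar p_n)\rangle .$$

Apply Lemma 3.2 to both sequences, and use Lemma 2.5 and (3.8). For large $j$ and every interval $I\subset W_j$, we obtain

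$$\Big|\sum_{n\in I}w_n\Big|\le K\varepsilon_j\big(1+\|x_{n_j}-q\|+\|\bar x_{n_j}-q\|\big)\le K\varepsilon_j(1+Z_{n_j}).$$

Lemma 2.6 gives $Z_n\to0$.

Hence $x_n\to q$. Since $e_n\to0$ by Lemma 2.5, Lemma 3.1(I) also gives $u_n\to q$. $\square$

We next show that the length $\sqrt{N_j}$ in Definition 2.4 is the right one. A function $\omega:[1,\infty)\to[0,\infty)$ is called *quasi-concave* if $\omega(l)$ is nondecreasing and $\omega(l)/l$ is nonincreasing.

**Theorem 3.4.** *Assume $(B_1)$–$(B_4)$, and let $\omega_1,\omega_2,\dots$ be quasi-concave. The following are equivalent.*

(i) *For every problem and every $x_1\in C$, the scheme (3.2) converges strongly to $q$ whenever*

$$\Big\|\sum_{n\in R}e_n\Big\|\le\omega_j(|R|)\quad\text{for all }j\text{ and all runs }R\subset W_j.\tag{3.14}$$

(ii) $\sqrt{N_j}\,\omega_j(\sqrt{N_j})\to0$.

**Proof.** Under (ii), every sequence satisfying (3.14) is admissible, so Theorem 3.3 gives (i).

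Assume (i). Let $H=C$ be the complex space $\ell^2$, regarded as a real Hilbert space. Put $\beta_j=N_j^{-1/2}$, and let $B$ multiply the $j$th coordinate by $\mathrm i\beta_j$. Take

$$\phi(x,y)=\langle Bx,y-x\rangle,\qquad A=0,\qquad g=0,\qquad f=0,\qquad x_1=0 .$$

Since $B$ is bounded, skew-adjoint and injective, this is a problem with $q=0$ and $Q_r=(I+rB)^{-1}$. We choose errors that resonate with the $j$th coordinate during the $j$th block.

Fix $j$. For $n\ge n_j$, put

$$\varphi_n=\arctan(r_n\beta_j),\qquad z_n=\exp\big(-\mathrm i(\varphi_{n_j}+\dots+\varphi_n)\big).$$

We bound the sums of the $z_n$ by the classical Kusmin–Landau argument. Let $\psi_n=\varphi_{n+1}+\dots+\varphi_{n+d}$ and $\chi_n=(1-\exp(-\mathrm i\psi_n))^{-1}$. Then $z_n=\chi_n(z_n-z_{n+d})$. By $(B_2)$,

$$\beta_j/K\le\psi_n<\pi,\qquad\sum_n|\psi_{n+d}-\psi_n|\le K\beta_j .$$

Hence $|\chi_n|\le K/\beta_j$ and $\sum_n|\chi_{n+d}-\chi_n|\le K/\beta_j$. Summation by parts yields a constant $K_0\ge1$, independent of $j$, such that

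$$\Big|\sum_{n\in R}z_n\Big|\le K_0\min\{|R|,\sqrt{N_j}\}\quad\text{for all runs }R\subset W_j .$$

Put $\eta_j=\omega_j(\sqrt{N_j})/(K_0\sqrt{N_j})$. For $n\in W_j$, let $a_n=b_n=0$, and let $c_n$ have $j$th coordinate $\eta_jz_n$ and all other coordinates zero. By quasi-concavity,

$$\Big\|\sum_{n\in R}e_n\Big\|\le\omega_j(\sqrt{N_j})\min\{|R|/\sqrt{N_j},1\}\le\omega_j(|R|),$$

so (3.14) holds.

The $j$th coordinate of $x_{n_j}$ is zero. For $n\in W_j$ it evolves by

$$x^{(j)}_{n+1}=(1-\alpha_n)\cos\varphi_n\exp(-\mathrm i\varphi_n)\,x_n^{(j)}+\eta_jz_n .$$

All contributions arrive with the same argument. Therefore, for large $j$,

$$\|x_{n_{j+1}}\|\ge\eta_j\sum_{m\in W_j}\ \prod_{m<n<n_{j+1}}(1-\alpha_n)\cos\varphi_n\ge\exp(-4-2\nu^2)\,\eta_jN_j .$$

Here we used $1-\alpha_n\ge\exp(-2\alpha_n)$ for $\alpha_n\le\frac12$, and $\cos\varphi_n\ge(1+4\nu^2/N_j)^{-1/2}$. Since $x_n\to0$, we get $\eta_jN_j\to0$, which is (ii). $\square$

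**Corollary 3.5.** *Let $\alpha_n=n^{-s}$ with $0<s\le1$, and assume $(B_2)$ and $(B_3)$. Let $0\le h\le1$ and $\beta>0$. Consider the error sequences for which, with some constant $M$,*

$$\|e_n+e_{n+d}+\dots+e_{n+(l-1)d}\|\le Mn^{-\beta}l^{h}\quad\text{for all }n,l\ge1 .$$

*The scheme (3.2) converges strongly to $q$ for all problems, all starting points and all such errors if and only if $\beta>s(1+h)/2$.*

**Proof.** Conditions $(B_1)$ and $(B_4)$ hold, $n_{j+1}\le Kn_j$, and $N_j$ is of order $n_j^s$. For $\omega_j(l)=Mn_j^{-\beta}l^h$ with $M>0$, condition (ii) of Theorem 3.4 means $\beta>s(1+h)/2$. This proves sufficiency.

If $\beta\le s(1+h)/2$, use the errors of the preceding proof on infinitely many blocks whose starting indices at least double, and zero errors elsewhere. Then $x_n\not\to0$. A run starting at $n$ meets only blocks with $n_j\ge n/K$. Summing a geometric series gives the required bound on all runs, with a larger $M$. $\square$

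The case $h=1$, in which no cancellation is assumed, gives the usual threshold $\beta>s$. The case $h=0$ gives $\beta>s/2$.

Finally, we add random noise. Let $\{\mathcal F_n\}$ be a filtration, and let $\sigma_n>0$ be constants. We consider errors $e_n=\bar e_n+\xi_n$ such that

$(R_1)$ $\bar e_n$ is $\mathcal F_n$-measurable, and $\{\bar e_n\}$ is almost surely admissible;

$(R_2)$ $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathcal F_n]=0$ and $\mathbb E[\exp(\|\xi_n\|^2/\sigma_n^2)\mid\mathcal F_n]\le2$.

The series in the next theorem has the form found in Prokhorov's strong law of large numbers [11]. Exponential estimates of the kind used in its proof are standard in stochastic approximation; see [1].

**Theorem 3.6.** *Assume $(B_1)$–$(B_4)$, and put $V_j=\sum_{n\in W_j}\sigma_n^2$. The scheme (3.2) converges strongly to $q$ almost surely, for all problems in separable spaces, all $x_1\in C$ and all errors satisfying $(R_1)$ and $(R_2)$, if and only if*

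$$\sum_{j=1}^\infty\exp(-\varepsilon/V_j)<\infty\quad\text{for every }\varepsilon>0.\tag{3.15}$$

**Proof.** Assume (3.15). Let $\{\bar x_n\}$ now be generated from $x_1$ with the errors $\bar e_n$. By Theorem 3.3, $\bar x_n\to q$ almost surely. Put $Z_n=\|x_n-\bar x_n\|^2$.

Let $p_n^0$ be the output of the $n$th step from $x_n$ with error $\bar e_n$, and let $y_n=J_n(p_n^0-\bar p_n)$. Then $y_n$ is $\mathcal F_n$-measurable. Lemma 3.1(I) gives $\|y_n\|\le K\sqrt{Z_n}$ and $\|p_n-p_n^0\|\le K\|\xi_n\|$. By (3.3),

$$Z_{n+1}\le(1-\rho\alpha_n)Z_n+\langle\xi_n,y_n\rangle+K\|\xi_n\|^2.\tag{3.16}$$

For $n\in W_j$, put $G_n=1+\max_{n_j\le i\le n}Z_i$ and $m_n=\langle\xi_n,y_n\rangle/G_n$. The $m_n$ are martingale differences with $|m_n|\le K\|\xi_n\|$.

A centered real random variable $X$ with $\mathbb E\exp(X^2/\sigma^2)\le2$ satisfies $\mathbb E\exp(tX)\le\exp(c\sigma^2t^2)$ for all real $t$, where $c$ is an absolute constant [16, Proposition 2.5.2]. We apply this conditionally. The maximal inequality for nonnegative supermartingales then gives

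$$\mathbb P\Big(\max_{n\in W_j}\Big|\sum_{i=n_j}^nm_i\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{KV_j}\Big).$$

By Jensen's inequality, $\mathbb E[\exp(\|\xi_n\|^2/V_j)\mid\mathcal F_n]\le2^{\sigma_n^2/V_j}$ for $n\in W_j$. Hence

$$\mathbb P\Big(\sum_{n\in W_j}\|\xi_n\|^2>\varepsilon\Big)\le2\exp(-\varepsilon/V_j).$$

By (3.15) and the Borel–Cantelli lemma, the maximum and the sum inside these probabilities tend to zero almost surely. Since $G_n$ is nondecreasing on $W_j$, summation by parts gives

$$\Big|\sum_{n\in I}\langle\xi_n,y_n\rangle\Big|\le2(1+Z_j^*)\max_{n\in W_j}\Big|\sum_{i=n_j}^nm_i\Big|$$

for all intervals $I\subset W_j$. So Lemma 2.6 applies to (3.16), and $x_n\to q$ almost surely.

Conversely, take $H=C=\mathbb R$, and let $\phi$, $A$, $g$ and $f$ vanish. Let $\bar e_n=0$ and $\xi_n=(0,0,c_n)$, where the $c_n$ are independent centered Gaussian variables with variances $\sigma_n^2/4$. Then $(R_2)$ holds, $q=0$, and $x_{n+1}=(1-\alpha_n)x_n+c_n$. The variables

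$$Y_j=x_{n_{j+1}}-x_{n_j}\prod_{n\in W_j}(1-\alpha_n)$$

are independent, centered and Gaussian, with variances at least $V_j/K$ for large $j$. If $x_n\to0$ almost surely, then so does $Y_j$. The second Borel–Cantelli lemma gives $\sum_j\mathbb P(|Y_j|>\varepsilon)<\infty$ for every $\varepsilon>0$. Since $\mathbb P(|Y_j|>\varepsilon)\ge K^{-1}\exp(-K\varepsilon^2/V_j)$ for large $j$, (3.15) follows. $\square$

Condition (3.15) holds if $\sum\sigma_n^2<\infty$. It also holds if

$$\sigma_n^2=o\Big(\frac{\alpha_n}{\log(2+\alpha_1+\dots+\alpha_n)}\Big),$$

because then $V_j=o(1/\log j)$. For $\alpha_n=1/n$, this reads $\sigma_n^2=o(1/(n\log\log n))$, and $o$ cannot be replaced by $O$.

**Remark 3.7.** Theorem 3.3 with $e_n\equiv0$ and $\lambda_n\to2/L$ gives [21, Theorem 3.3]. In [21], $g$ is defined only on $C$, and the proof uses that $\nabla g$ is $\frac1L$-ism there. This property also suffices for our proof when the errors vanish or $d=1$. We need $g$ on all of $H$ only for (2.1).

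**Remark 3.8.** Let $\alpha_n=1/n$. The recursion $x_{n+1}=(1-\frac1n)\zeta x_n+\frac1n\zeta^{n+1}$ has the solution $x_n=\zeta^n$.

For $\zeta=-1$, this is (3.2) on $\mathbb R$ with $g(x)=Lx^2/2$, $\lambda_n=2/L$ and $\phi$, $A$, $f$ zero. Sums of consecutive errors starting at $n$ are $O(1/n)$, but $\{x_n\}$ diverges. So $d=2$ cannot in general be replaced by $d=1$ at the limit $2/L$.

For $\zeta=\mathrm i$, the errors are admissible for both values of $d$. So Theorem 3.3 fails if $T_n$ is replaced by an arbitrary nonexpansive mapping.

Also, Theorem 3.4 with $\omega_j(l)=\min\{l/N_j,N_j^{-1/2}\}$ gives errors that destroy convergence although $\|e_n\|\le1/N_j$ on $W_j$ and their partial sums over $W_j$ tend uniformly to zero. Thus the Kushner–Clark condition on blocks is not sufficient for (3.2).

**4. Numerical test.** The following example is solved by hand. It shows that the exponent $\frac12$ for the weights $1/n$ is already sharp in the plane.

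**Example 4.1.** Let $H=\mathbb R^2$, $C=[1,3]\times[-1,1]$, $\phi=0$, $f\equiv(2,0)$, and

$$g(y,z)=\frac{z^2}2,\qquad A(y,z)=\Big(-\frac{z^2}{2y^2},\frac zy\Big).$$

The mapping $A$ is the gradient of $z^2/(2y)$, whose Hessian on $C$ is positive semidefinite with trace at most $2$. Averaging the Hessian along segments shows that $A$ is $\frac12$-ism. We have $L=1$, $U=EP=[1,3]\times\{0\}$ and $q=(2,0)$.

Take $\alpha_n=1/n$, $r_n=\frac12$ and $\lambda_n=2$. Then $d=2$, $\theta_n=1$ and $T_n(y,z)=(y,-z)$. For $\beta>0$, let

$$a_n=(0,\eta_n),\qquad\eta_n=(-1)^{\lfloor n/2\rfloor}n^{-\beta},\qquad b_n=c_n=0 .$$

We claim that $x_n\to q$ if and only if $\beta>\frac12$.

Along a run, the $\eta_n$ alternate in sign and decrease in absolute value. Their sum over a run starting at $n$ is therefore at most $n^{-\beta}$ in absolute value. Corollary 3.5 with $s=1$ and $h=0$ gives convergence for $\beta>\frac12$.

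Conversely, suppose that $x_n=(y_n,z_n)\to q$. Since $x_{n+1}=\frac1nq+(1-\frac1n)T_nu_n$, we have $u_n\to q$. So $u_n$ is eventually interior to $C$, and (3.2) becomes

$$\begin{cases}y_{n+1}=\dfrac2n+\Big(1-\dfrac1n\Big)\Big(y_n+\dfrac{z_n^2}{4y_n^2}\Big),\\[2mm] z_{n+1}=-\Big(1-\dfrac1n\Big)\Big(z_n-\dfrac{z_n}{2y_n}-\dfrac{\eta_n}2\Big).\end{cases}\tag{4.1}$$

Summing the first equation over $W_j$ gives

$$\sum_{n\in W_j}\Big(1-\frac1n\Big)\frac{z_n^2}{4y_n^2}=y_{n_{j+1}}-y_{n_j}+\sum_{n\in W_j}\frac{y_n-2}n\to0 .$$

Thus $\sum_{n\in W_j}z_n^2\to0$. The second equation gives $|\eta_n|\le K(|z_n|+|z_{n+1}|)$, so $\sum_{n\in W_j}\eta_n^2\to0$. For $\beta\le\frac12$, this sum is at least $\sum_{n\in W_j}1/n\ge1$. Hence $\beta>\frac12$.

The conditions $\sum\|e_n\|<\infty$ and $\|e_n\|=o(\alpha_n)$ cover only $\beta>1$ in this example. Theorem 3.3 covers the whole range in which the iterates converge to $q$.
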